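\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{How Sharp Are the Sylvester Estimates\\ for the Robustness of Minimal Bases?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Dooren and Dopico used singular values of Sylvester matrices to estimate from below two robustness radii of an $m\times(m+n)$ polynomial matrix of degree $d$: its distance $\rho$ to the matrices that are not minimal bases, and its distance $\delta$ to the matrices without full-Sylvester-rank. This paper studies how much these estimates can lose. We work with complex perturbations, matrices of norm one, and constants that depend on $m,n,d$. We prove that the best Sylvester estimate of $\rho$ is at least a constant times $\rho^{\,m+1-1/d}$, and we construct examples showing that this exponent is optimal for all $m,n,d$. For $\delta$, the optimal exponent lies between $m/n+1-1/d$ and $m/n+9-1/d$. So, up to an absolute additive constant, it equals $m/n$, whatever the size and the degree. The width of this interval drops from $8$ to $2-2/n$ when $n$ divides $md$. The exponent is found exactly when $n=1$, when $d=1$, and when $md\le n$. The last case is the only one in which the estimate is always within a constant factor of $\delta$.
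\end{abstract}

\section{Introduction}

Minimal bases of rational vector subspaces have been a standard tool of linear systems theory since the work of Forney \cite{For75}. They are also the building blocks of many linearizations and $\ell$-ifications of polynomial matrices, whose backward error analysis requires knowing how large a perturbation a minimal basis can tolerate. Van Dooren and Dopico \cite{VD} studied this question for $m\times(m+n)$ polynomial matrices $M(\la)$ of degree at most $d$, and later for prescribed row degrees \cite{DV2}. Two radii are involved. The first, $\rho$, is the radius of the largest ball around $M(\la)$ that contains only minimal bases. The second, $\delta$, is the radius of the largest ball in which all Sylvester matrices keep full rank or, equivalently, in which the right minimal indices keep their generic values.

In \cite[Section 6]{VD} both radii are bounded from below by smallest singular values of Sylvester matrices. The bound for $\delta$ is shown there to be exact when $md\le n$. For other sizes, it is pointed out that singular values ignore the Sylvester structure of the perturbations, and that a larger Sylvester matrix might give a better bound for $\rho$. The loss is not quantified. Thus, a small singular value does not tell us how close $M(\la)$ is to losing either property.

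The closest earlier results that we know concern two scalar polynomials, that is, $m=n=1$. Beckermann and Labahn \cite{BL} compared the distance to a common root with the inverse of the Sylvester matrix, and gave examples where the gap grows exponentially with the degree; see also \cite{BLM}. Fricain, Hartmann, Ross, and Timotin \cite{FHRT} bounded the solutions of B\'ezout's identity by the inverse square of a measure of coprimeness, an exponent that is sharp when the degrees are arbitrary. They obtained a similar bound for the inverse of the Sylvester matrix, with an extra factor because their measure ignores the point at infinity. For pencils, Tsiamis and Pappas \cite{TP} bounded controllability Gramians from below by powers of the distance to uncontrollability, with exponents proportional to the controllability index. Without any bound on the degree, the analogue of the first problem is the matrix corona problem for $m$ rows. There the exponent is $m+1$, up to a logarithmic factor; see Treil \cite{Treil} and Treil and Wick \cite{TW}.

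The goal of this paper is to compare each estimate with a power of the corresponding radius, for all sizes and degrees. The field is $\CC$, the matrices have norm one, and multiplicative constants may depend on $m,n,d$. We prove that the optimal exponent for $\rho$ is exactly
\[
e_\rho=m+1-\frac1d ,
\]
even if one is allowed to pick the best of all the Sylvester matrices. For $m=n=1$ this is $2-1/d$. The optimal exponent for $\delta$ satisfies
\[
\frac mn+1-\frac1d\;\le\; e_\delta\;\le\;\frac mn+9-\frac1d .
\]
If $n$ divides $md$, which is the case used for $\ell$-ifications in \cite[Section 9]{VD}, then $9$ can be replaced by $3-2/n$. For pencils, $e_\delta=\lceil m/n\rceil$. The drop from $m$ to $m/n$ has a simple explanation. The maximal minors of $M(\la)$ may be as small as $\rho^m$ at some point, and in general a single null vector may become that small there. If the minimal indices are robust, however, the $n$ directions of the null-space must share this factor almost equally.

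Section \ref{sec.prelim} fixes the notation. Section \ref{sec.inverse} constructs a right inverse of the Sylvester matrices. It follows the $\dbar$-correction scheme of corona theory \cite{Hor}, with the derivative of the null-space entering as in \cite{TW}, and gains $1/d$ in the exponent from the bound on the degree. The exponent $e_\rho$ is determined in Section \ref{sec.rho}. Section \ref{sec.null} proves the sharing property just described, Section \ref{sec.delta} applies it to $e_\delta$, and Section \ref{sec.concl} contains the conclusions.

\section{Preliminaries}\label{sec.prelim}

The positive integers $m,n,d$ are fixed. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on them. The space of $p\times q$ complex polynomial matrices of degree at most $g$ is $\CC[\la]_g^{p\times q}$. For constant vectors and matrices, $|\cdot|$ is the Euclidean or spectral norm, $|\cdot|_F$ is the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, and $\dagger$ denotes the pseudoinverse. For a polynomial vector or matrix, $\|\cdot\|$ is the spectral norm of its coefficients stacked in a block column. This is the norm used in \cite{VD}. We put $\br w=(1+|w|^2)^{1/2}$.

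Let $M(\la)=M_0+\cdots+M_d\la^d\in\CC[\la]_d^{m\times(m+n)}$. Its $k$th \emph{Sylvester matrix} $S_k(M)$, of size $(k+d)m\times k(m+n)$, represents in the monomial bases the map
\[
\CC[\la]_{k-1}^{m+n}\longrightarrow\CC[\la]_{k+d-1}^{m},\qquad x\longmapsto Mx .
\]
The matrix $M$ has \emph{full-Sylvester-rank} if every $S_k(M)$ has full rank. We set $s_k(M)=\sigma_{(k+d)m}(S_k(M))$, with $s_k(M)=0$ if there are more rows than columns. So $s_k(M)$ is the least norm of the functional $x\mapsto\ell(Mx)$, among all functionals $\ell$ of norm one on $\CC[\la]^m_{k+d-1}$.

A \emph{minimal basis} of a subspace of $\CC(\la)^q$ is a polynomial basis with the least possible sum of degrees. These degrees are the \emph{minimal indices} of the subspace. We use three standard facts \cite{For75}. A minimal basis has full rank at every point of $\CC$. The largest degree of its maximal minors is the sum of the minimal indices. The degrees of any $i$ independent polynomial vectors of the subspace add up to at least the sum of the $i$ smallest minimal indices.

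We call $M$ a minimal basis if its rows form one. A \emph{null vector} of $M$ is a polynomial vector $x$ with $Mx=0$, and the \emph{right minimal indices} of $M$ are the minimal indices of its right null-space. Let $\cR$ be the set of minimal bases $M\in\CC[\la]_d^{m\times(m+n)}$ with $\rank M_d=m$, and let
\[
k'=\lceil md/n\rceil,\qquad t=nk'-md .
\]

\begin{definition}
In $\CC[\la]_d^{m\times(m+n)}$, let $\rho(M)$ be the distance from $M$ to the matrices that are not minimal bases, and let $\delta(M)$ be its distance to the matrices without full-Sylvester-rank. Their Sylvester estimates are
\[
\varphi(M)=\sup_{k\ge1}\frac{s_k(M)}{\sqrt k},\qquad
\theta(M)=\min\left\{\frac{s_{k'}(M)}{\sqrt{k'}},\ \frac{\sigma_{(k'-1)(m+n)}(S_{k'-1}(M))}{\sqrt{k'-1}}\right\},
\]
where the second term of the minimum is omitted if $k'=1$ or $t=0$.
\end{definition}

The next theorem collects what we need from \cite[Theorems 2.6, 4.3, 4.4, 6.3, 6.6 and Corollaries 3.9, 6.8]{VD}.

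\begin{theorem}\label{thm.VD}
The following statements hold.
\begin{itemize}
\item[\rm(a)] $M\in\cR$ if and only if some $S_k(M)$ has full row rank. The least such $k$ is the largest right minimal index of $M$.
\item[\rm(b)] The $n$ right minimal indices of $M\in\cR$ add up to $md$. Every list of $n$ nonnegative integers with this sum occurs for some real $M\in\cR$.
\item[\rm(c)] $M$ has full-Sylvester-rank if and only if its right minimal indices are $k'-1$, repeated $t$ times, and $k'$, repeated $n-t$ times. In this case $M\in\cR$.
\item[\rm(d)] $\cR$ is the interior of the set of minimal bases, and $\varphi(M)\le\rho(M)$ on $\cR$. If $M$ has full-Sylvester-rank, then $\theta(M)\le\delta(M)$, with equality when $k'=1$.
\end{itemize}
\end{theorem}

In particular, $\rho(M)$ is the distance to the complement of $\cR$, and $\delta(M)\le\rho(M)\le\|M\|$. We usually omit the argument $M$.

\begin{definition}
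The exponent $e_\rho$ is the infimum of the numbers $e$ for which there is $c>0$ such that $\varphi\ge c\rho^{e}$ for all $M\in\cR$ with $\|M\|=1$. The exponent $e_\delta$ is defined in the same way from $\theta\ge c\,\delta^{e}$, for all $M$ with full-Sylvester-rank and $\|M\|=1$.
\end{definition}

A \emph{rotation} is a change of variable that replaces each $P$ with degree bound $g$ by
\[
(\bar a-\bar b\la)^g\,P\!\left(\frac{a\la+b}{\bar a-\bar b\la}\right),\qquad |a|^2+|b|^2=1 .
\]
Rotations respect products, when degree bounds are added, and so they preserve the ranks of the Sylvester matrices. By compactness, they change norms, $\rho$, and $\delta$ only by bounded factors. Any point of $\CC\cup\{\infty\}$ can be moved to $0$ by a rotation. If that point is $w\in\CC$, the new value at $0$ can be taken to be $\br w^{-g}P(w)$. After a rotation we tacitly restore normalizations such as $\|M\|\le1$ by a bounded scalar factor.

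Let $M\in\cR$ with $\|M\|\le1$. If $M(w)+E$ is rank deficient, then the perturbation with coefficients $\bar w^{\,i}E/\sum_{j=0}^d|w|^{2j}$ destroys the minimal basis property. Hence
\begin{equation}\label{eq.pointwise}
\sigma_m(M(w))\ge\rho\Big(\sum_{j=0}^d|w|^{2j}\Big)^{1/2}\gtrsim\rho\,\br w^d\qquad(w\in\CC).
\end{equation}
Let $\omega(\la)$ be the vector of $m\times m$ minors of $M(\la)$. It has degree $md$, and $|\omega(w)|$ is the product of the singular values of $M(w)$. Since $\|\omega\|\lesssim1$, the function
\begin{equation}\label{eq.h}
h(w)=\frac{\|\omega\|\,\br w^{md}}{|\omega(w)|}\qquad\text{satisfies}\qquad h(w)\lesssim\rho^{-m}.
\end{equation}

Finally, let the columns of $N(\la)$ be a minimal basis of the right null-space of $M$, and let $\vol N(w)$ be the product of the $n$ singular values of $N(w)$. Up to signs and ordering, the vector of maximal minors of $N$ is proportional to $\omega$. Neither vector vanishes at any point of $\CC$, so the factor is a rational function without finite zeros or poles. Therefore
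\begin{equation}\label{eq.vol}
\vol N(w)/|\omega(w)|\quad\text{does not depend on }w .
\end{equation}

\section{A right inverse for Sylvester matrices}\label{sec.inverse}

To bound $s_k$ from below we must solve $Mx=p$ with $x$ of degree less than $k$ and of controlled norm. In this section we reduce this task to the construction of null vectors with a prescribed value at a single point. We write $dA$ for area measure and $d\mu=\br w^{-4}dA$ for spherical measure, which has total mass $\pi$.

\begin{lemma}\label{lem.inverse}
Let $M\in\cR$, $\|M\|\le1$, and $1\le k\le md$. Let $\gamma$ be a bounded continuous function on $\CC$ with the following property: for every $w\in\CC$ and $\xi\in\ker M(w)$ there is a null vector $y$ with
\begin{equation}\label{eq.extend}
\deg y\le k,\qquad y(w)=\xi,\qquad \|y\|\le\gamma(w)\br w^{-k}|\xi| .
\end{equation}
Then $s_k\gtrsim\rho\,\big(\int\gamma^2\,d\mu\big)^{-1/2}$.
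\end{lemma}

\begin{proof}
Define the following smooth matrix functions on $\CC$, where the prime denotes the derivative:
\[
W=MM^*,\qquad M^\dagger=M^*W^{-1},\qquad \Pi=I-M^\dagger M,\qquad B=W^{-1/2}M'\Pi .
\]
Differentiation gives
\[
\dbar M^\dagger=\Pi M'^*W^{-1}=B^*W^{-1/2},\qquad
\partial\dbar\log\det W=\tr(W^{-1}M'\Pi M'^*)=|B|_F^2 .
\]
Since $\det W=|\omega|^2$ and $\deg\omega=md$, Green's formula on large discs yields
\begin{equation}\label{eq.energy}
\int_\CC|B|_F^2\,dA=\pi md .
\end{equation}
Moreover, $M'(w)\Pi(w)=(M'(w)-dM(w)/w)\Pi(w)$, so $B(w)=O(|w|^{-2})$ at infinity. In this proof the $O$-constants may depend on $M$ and $\gamma$, as they only serve to control growth.

Let the columns of $Z(\la)$ be an orthonormal basis of the space of null vectors of degree at most $k$. By \eqref{eq.extend}, the range of $Z(w)$ is $\ker M(w)$ and $|Z(w)^\dagger|\le\gamma(w)\br w^{-k}$. The rank of $Z(w)$ is constant, so $Z(w)^\dagger$ is smooth.

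Let $p\in\CC[\la]^m_{k+d-1}$ with $\|p\|=1$, and put $g=Z^\dagger\,\dbar(M^\dagger p)=Z^\dagger B^*W^{-1/2}p$. By \eqref{eq.pointwise},
\[
|g(w)|\lesssim\rho^{-1}\gamma(w)\,|B(w)|_F\,\br w^{-1}.
\]
In particular, $g$ is smooth and $O(|w|^{-3})$. Its Cauchy transform
\[
u(z)=\frac1\pi\int_\CC\frac{g(w)}{z-w}\,dA(w)
\]
thus satisfies $\dbar u=g$ and $u(z)=O(|z|^{-1})$.

Set $x=M^\dagger p-Zu$. Then $Mx=p$. Also $\dbar x=0$, because $\dbar(M^\dagger p)$ takes values in $\ker M$, which is the range of $Z$. Since $x(z)=O(|z|^{k-1})$, it is a polynomial vector of degree at most $k-1$. On such vectors $\|x\|\lesssim\int_{|z|\le1}|x|\,dA$, and we have $\int_{|z|\le1}|z-w|^{-1}dA(z)\lesssim\br w^{-1}$. Therefore
\[
\|x\|\lesssim\frac1\rho\left(1+\int_\CC\gamma\,|B|_F\,\br w^{-2}\,dA\right)
\lesssim\frac1\rho\left(1+\Big(\int\gamma^2\,d\mu\Big)^{1/2}\right),
\]
by the Cauchy--Schwarz inequality and \eqref{eq.energy}. The term $1$ can be dropped, because \eqref{eq.extend} forces $\gamma\gtrsim1$.
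\end{proof}

We will take for $\gamma$ a multiple of a power of $h$. The next lemma, an estimate of Cartan type, uses the fact that $h$ can be large only on a small set.

\begin{lemma}\label{lem.cartan}
Let $M\in\cR$ and $\|M\|\le1$. If $a\in\{1,1/n\}$ and $a>1/(md)$, then
\[
\Big(\int h^{2a}\,d\mu\Big)^{1/2}\lesssim\rho^{-ma+1/d}.
\]
\end{lemma}

\begin{proof}
Choose an entry $f$ of $\omega$ with $\|f\|\gtrsim\|\omega\|$. Write $f=c\prod_{i=1}^{md}(a_i\la-b_i)$ with $|a_i|^2+|b_i|^2=1$, allowing $a_i=0$. Then $|c|\gtrsim\|f\|$, so $h\lesssim1/\prod_i\chi_i$, where $\chi_i(w)=|a_iw-b_i|/\br w$. The spherical cap $\{\chi_i<u\}$ has measure at most $\pi u^2$. Hence $\mu\{h>s\}\lesssim s^{-2/(md)}$. By \eqref{eq.h},
\[
\int h^{2a}\,d\mu\lesssim\int_0^{C\rho^{-m}}s^{2a-1-2/(md)}\,ds\lesssim\rho^{-2ma+2/d}.\qedhere
\]
\end{proof}

\section{The optimal exponent for the robustness of minimal bases}\label{sec.rho}

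This section determines $e_\rho$. We begin with the examples, which will also serve for $e_\delta$. They compress a fixed minimal basis into a small neighborhood of a point. Their scalar prototype is the familiar pair $[\,\la^d\ \ (\la-\veps)^d\,]$ of polynomials whose roots collapse; compare \cite{BL,FHRT}.

\begin{lemma}\label{lem.example}
Fix $n$ nonnegative integers with sum $md$, and let $\nu$ be the largest. There are real matrices $M_\veps\in\cR$, $0<\veps\le1$, with these right minimal indices, and constants $c,C>0$, such that
\[
c\le\|M_\veps\|\le C,\qquad c\,\veps^d\le\rho(M_\veps)\le C\veps^d,\qquad
s_k(M_\veps)\le C\veps^{d+\nu-1}\quad\text{for all }k\ge1 .
\]
If the integers are those in Theorem \ref{thm.VD}(c), then also $\delta(M_\veps)\ge c\,\veps^d$.
\end{lemma}

\begin{proof}
Take a real $\widehat M\in\cR$ with the given indices. By Theorem \ref{thm.VD}(a), there is a nonzero functional $\widehat\ell$ on $\CC[\la]^m_{\nu+d-2}$ such that $\widehat\ell(\widehat Mx)=0$ whenever $\deg x\le\nu-2$. For $\nu=1$ this condition is empty. The vectors $(a+b\la)^{\nu+d-2}e$, with $a,b$ real and $e\in\CC^m$, span the domain of $\widehat\ell$. So, after a real rotation, we may assume that $\widehat\ell$ is not zero on the constant vectors. Extend $\widehat\ell$ by zero to the higher powers of $\la$, and define
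\[
M_\veps(\la)=\veps^d\,\widehat M(\la/\veps).
\]

The linear map $P(\la)\mapsto\veps^dP(\la/\veps)$ preserves $\cR$ and the right minimal indices. It multiplies each norm by a factor between $\veps^d$ and $1$. Hence $\rho(M_\veps)\ge\veps^d\rho(\widehat M)$ and $\delta(M_\veps)\ge\veps^d\delta(\widehat M)$. In addition, $|\widehat M_d|\le\|M_\veps\|\le\|\widehat M\|$ and $\rho(M_\veps)\le|M_\veps(0)|\le C\veps^d$.

Let $\ell(p)=\widehat\ell(p(\veps\la))$. This functional agrees with $\widehat\ell$ on constant vectors, so its norm is bounded below independently of $\veps$ and $k$. For $x=\sum_jx_j\la^j$ of any degree,
\begin{equation}\label{eq.ell}
|\ell(M_\veps x)|=\Big|\veps^d\sum_{j=\nu-1}^{\nu+d-2}\veps^j\,\widehat\ell(\la^j\widehat Mx_j)\Big|\le C\veps^{d+\nu-1}\|x\| .
\end{equation}
This gives the bound on $s_k(M_\veps)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm.rho}
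For all $m,n,d\ge1$ we have $e_\rho=m+1-1/d$. More precisely, the following statements hold.
\begin{itemize}
\item[\rm(a)] Every $M\in\cR$ with $\|M\|\le1$ satisfies $s_{md}(M)\gtrsim\rho(M)^{m+1-1/d}$.
\item[\rm(b)] There are real $M\in\cR$ with $\|M\|=1$ and $\rho(M)$ arbitrarily small such that $\sup_ks_k(M)\lesssim\rho(M)^{m+1-1/d}$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (a). If $md=1$, then $M\in\cR$ exactly when the unstructured matrix $S_1(M)$ has full row rank, so $s_1=\rho$.

Let $md>1$, $w\in\CC$, and $\xi\in\ker M(w)$. Choose a set $I$ of $m$ columns whose minor satisfies $|\omega_I(w)|\gtrsim|\omega(w)|$. For $j\notin I$, Cramer's rule gives a null vector $c_j$ supported on $I\cup\{j\}$. Its nonzero entries are, up to sign, entries of $\omega$, and its $j$th entry is $\omega_I$. Put
\[
y=\sum_{j\notin I}\xi_j\,c_j/\omega_I(w).
\]
The vectors $y(w)$ and $\xi$ lie in $\ker M(w)$ and agree outside $I$, so they are equal. Also $\|y\|\lesssim|\xi|\,\|\omega\|/|\omega(w)|$. Thus \eqref{eq.extend} holds with $k=md$ and $\gamma=Ch$. Now apply Lemma \ref{lem.inverse}, and Lemma \ref{lem.cartan} with $a=1$.

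Proof of (b). Use Lemma \ref{lem.example} with the indices $0,\ldots,0,md$, and normalize.
\end{proof}

\begin{remark}
The theorem also gives the optimal exponent for the matrix B\'ezout identity. By (a), $M(\la)X(\la)=I_m$ has a polynomial solution with $\deg X<md$ and $\|X\|\lesssim\rho^{-(m+1-1/d)}$. For the matrices in (b), inequality \eqref{eq.ell} shows that every polynomial solution, of any degree, has at least this order of magnitude.
\end{remark}

\begin{remark}
Radii defined with real perturbations are at least as large as the complex ones, so our examples give lower bounds for the real exponents too. Part (a), however, does require complex perturbations. Take $M=[\,\la^2+\veps^2\ \ \ \veps^2\la\,]$. The functional $p\mapsto p(\mathrm i\veps)+p(-\mathrm i\veps)$ shows that $\sup_ks_k\lesssim\veps^4$ for $\veps\le1/2$. After a real perturbation of norm $c\,\veps^2$, with $c$ small, the first entry still has two nonreal roots and the second is not a multiple of it. So the real radius has order $\veps^2$, and the real exponent is at least $2$, whereas $e_\rho=3/2$.
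\end{remark}

\section{Null vectors of full-Sylvester-rank matrices}\label{sec.null}

The purpose of this section is to replace $h$ by $h^{1/n}$ in the previous argument, at the price of a bounded power of $\delta$. To do so, we show that null vectors of very different sizes can be combined to produce a small perturbation that changes the minimal indices. The perturbations come from the next lemma. It is a matrix form of the classical elementary transformations of vector bundles, with a bound on the norm.

\begin{lemma}\label{lem.poles}
Let $\|M\|\le1$. Let $Y(\la)$ be a matrix of $i$ null vectors whose $i\times i$ minors have degree at most $L$. Let $H\in\CC^{(m+n)\times i}$ have orthonormal columns, and put $f=\det(H^*Y)$. Consider one or two disjoint closed discs in $\{|\la|\le3\}$. Suppose that $f$ has no zero on their boundary $\Gamma$ and has $j$ zeros inside, counted with multiplicity. Then there is $\Delta\in\CC[\la]_d^{m\times(m+n)}$ with
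\[
\|\Delta\|\lesssim\int_\Gamma\big|Y(\zeta)(H^*Y(\zeta))^{-1}\big|\,|d\zeta|
\]
such that the $i$ smallest right minimal indices of $M+\Delta$ add up to at most $L-j$.
\end{lemma}

\begin{proof}
Let $T=Y(H^*Y)^{-1}$, so that $MT=0$ and $H^*T=I$. Let $P$ be the sum of the principal parts of $T$ at its poles in the discs. Then $H^*P=0$ and, outside the discs,
\[
P(\la)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{T(\zeta)}{\la-\zeta}\,d\zeta .
\]
The matrix $MP=-M(T-P)$ has no finite poles, either outside or inside the discs. So it is a polynomial matrix, of degree less than $d$. Put $\Delta=MPH^*$. Evaluation on $|\la|=4$ gives the bound on $\|\Delta\|$, and
\[
(M+\Delta)(T-P)=-MP+MP=0,\qquad H^*(T-P)=I .
\]

It remains to count degrees. Write $f=f_1f_2$, where $f_1$ is monic and has the $j$ enclosed zeros. Let $\wedge^i$ denote the matrix of $i\times i$ minors. Since $T-P=(I-PH^*)T$,
\[
f_2\,\wedge^i(T-P)=\wedge^i(I-PH^*)\;\frac{\wedge^iY}{f_1}.
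\]
The left side has no poles inside the discs. The right side has no finite poles outside them and is $O(|\la|^{L-j})$. Hence this is a nonzero polynomial vector of degree at most $L-j$. It is proportional to the vector of maximal minors of a minimal basis of the column space of $T-P$. The latter vector has no zeros, so the factor is a polynomial. Therefore the degrees of the $i$ vectors of that basis add up to at most $L-j$.
\end{proof}

Let $v=\sum_lv_l(\la-w)^l$ be a polynomial vector, and let $r>0$ and $j\ge1$. We say that $v$ has an \emph{$r$-approximate zero of order $j$ at $w$} if
\[
v_j\ne0\qquad\text{and}\qquad r^l|v_l|\le r^j|v_j|\quad\text{for all }l<j .
\]
The following elementary lemma will let us turn approximate zeros of a vector into exact zeros of one of its components.

\begin{lemma}\label{lem.dominant}
Let $v$ have degree at most $L$ and an $r$-approximate zero of order $j$ at $w$, and let $K\ge2$. Then there are an index $l_0\ge j$ and a radius $R\in[2r,Cr]$, with $C$ depending only on $K$ and $L$, such that
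\[
\sum_{l\ne l_0}R^l|v_l|\le R^{l_0}|v_{l_0}|/K .
\]
\end{lemma}

\begin{proof}
Consider two nonzero terms $R^l|v_l|$. Their ratio lies in $[1/(KL),KL]$ only for $\log R$ in an interval of length at most $2\log(KL)$. Choose $R\in[2r,Cr]$ with $\log R$ outside all these intervals. Then the largest term exceeds each of the others by a factor $KL$. Its index is at least $j$, because $R^l|v_l|<R^j|v_j|$ for $l<j$.
\end{proof}

In the rest of this section, $M$ has full-Sylvester-rank, $\|M\|\le1$, and $k'\ge2$. We denote by $\kappa$ its smallest right minimal index, so $\kappa=k'$ if $t=0$ and $\kappa=k'-1$ otherwise. A nonzero null vector of degree at most $\kappa$ vanishes nowhere, since otherwise we could divide it by a linear factor.

\begin{corollary}\label{cor.zeros}
There is a constant $c\in(0,1]$, depending only on $m,n,d$, such that the following statements hold with $r=c\,\delta$.
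\begin{itemize}
\item[\rm(a)] Let $Y$ consist of $i$ vectors of lowest degrees in a minimal basis of the right null-space of $M$, and let $\Omega=\wedge^iY$. Then $r|\Omega'(w)|\le|\Omega(w)|$ for $|w|\le2$.
\item[\rm(b)] Let $|w|,|z|\le2$, $|w-z|=1$, and $j\in\{1,2\}$. No null vector of degree at most $\kappa+j$ has both an $r$-approximate zero of order $j$ at $w$ and one of order $1$ at $z$.
\end{itemize}
\end{corollary}

\begin{proof}
We take $c$ so small that all the radii provided below by Lemma \ref{lem.dominant} are at most $1/3$.

Proof of (a). If the inequality fails, $\Omega$ has an $r$-approximate zero of order $1$ at $w$. Apply Lemma \ref{lem.dominant} with $K=2\binom{m+n}{i}^{1/2}$. Let $f$ be the entry of $\Omega$ at which the dominant coefficient is largest in modulus. Then $f=\det(H^*Y)$, where $H$ consists of columns of the identity. By Rouch\'e's theorem, $f$ has a zero inside the circle $|\la-w|=R$, and $|\Omega|\lesssim|f|$ on this circle. By Cramer's rule, $|Y(H^*Y)^{-1}|\lesssim1$ there. Lemma \ref{lem.poles} gives a perturbation with $\|\Delta\|\lesssim r$ that lowers the sum of the $i$ smallest right minimal indices. If $c$ is small, then $\|\Delta\|<\delta$, which contradicts Theorem \ref{thm.VD}(c).

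Proof of (b). Suppose that $v$ is such a vector. Apply Lemma \ref{lem.dominant} with $K=4$ at both points. Normalize the two dominant coefficients to unit vectors $a,b$ with $a^*b\ge0$, and let $H=(a+b)/|a+b|$. Then $|H^*a|,|H^*b|\ge1/\sqrt2$. So $f=H^*v$ has at least $j+1$ zeros in the two discs, and $|v|\lesssim|f|$ on their boundary. Lemma \ref{lem.poles} gives $\Delta$ with $\|\Delta\|\lesssim r$ such that $M+\Delta$ has a right minimal index at most $\kappa-1$. Again this is impossible for small $c$.
\end{proof}

The next lemma says that, between two points, no null vector of low degree can grow much more than a null vector of degree $\kappa$ does.

\begin{lemma}\label{lem.transport}
Let $|w|,|z|\le2$ and $|w-z|=1$. Let $x\ne0$ and $y$ be null vectors, with $\deg x\le\kappa$.
\begin{itemize}
\item[\rm(a)] If $\deg y\le\kappa$, then $\displaystyle|y(z)|\lesssim\delta^{-2}\,\frac{|x(z)|}{|x(w)|}\,|y(w)|$.
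\item[\rm(b)] If $\deg y\le\kappa+1$, then $\displaystyle|y(z)|\lesssim\delta^{-3}\,\frac{|x(z)|}{|x(w)|}\,\big(|y(w)|+\delta|y'(w)|\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j=1$ in (a) and $j=2$ in (b), and let $r$ be as in Corollary \ref{cor.zeros}. We may assume that $y(z)\ne0$. Consider the null vector
\[
v=(\la-w)^jx+\tau(\la-z)y,\qquad|\tau|=\frac{|x(z)|}{r|y(z)|},
\]
which has degree at most $\kappa+j$. Its $j$th Taylor coefficient at $w$ is $v_j=x(w)+\tau a$, and $v'(z)=\tau y(z)+b$, where $a$ and $b$ do not depend on $\tau$. Each of the inequalities
\[
|v_j|\ge|x(w)|,\qquad|v'(z)|\ge|\tau|\,|y(z)|
\]
holds for all $\arg\tau$ in some closed half circle. Two closed half circles intersect, so we can satisfy both.

Now $|v(z)|=|x(z)|\le r|v'(z)|$, so $v$ has an $r$-approximate zero of order $1$ at $z$. By Corollary \ref{cor.zeros}(b), it has none of order $j$ at $w$. Denoting by $y_l$ the Taylor coefficients of $y$ at $w$, we obtain
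\[
r^j|x(w)|<\max_{l<j}r^l|v_l|\le2|\tau|\max_{l<j}r^l|y_l| .
\]
Substituting the value of $|\tau|$ proves both parts.
\end{proof}

We combine this comparison with the volume identity \eqref{eq.vol} to obtain the result announced at the beginning of the section.

\begin{theorem}\label{thm.share}
Let $M$ have full-Sylvester-rank, with $\|M\|\le1$ and $k'\ge2$. Then \eqref{eq.extend} holds with $k=k'$ and $\gamma=C\delta^{-\alpha}h^{1/n}$. Here $C$ depends only on $m,n,d$, while $\alpha=2-2/n$ if $t=0$ and $\alpha=6$ if $t>0$.
\end{theorem}

\begin{proof}
By a rotation it is enough to treat the point $0$. We will find a minimal basis $N(\la)$ of the right null-space such that $N(0)$ has orthonormal columns and
\begin{equation}\label{eq.goal}
|N(z)|\lesssim\delta^{-\alpha}h(0)^{1/n}\qquad\text{for all }|z|=1 .
\end{equation}
Then $y=N(\la)N(0)^*\xi$ has the required properties.

Suppose first that $t=0$, and take any minimal basis with $N(0)^*N(0)=I$. All the vectors $N(\la)a$ with $a\in\CC^n$ have degree at most $\kappa$. Apply Lemma \ref{lem.transport}(a) to the two of them given by the extreme right singular vectors of $N(z)$. This yields $\sigma_1(N(z))\lesssim\delta^{-2}\sigma_n(N(z))$. By \eqref{eq.vol},
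\[
|N(z)|^n\lesssim\delta^{-2(n-1)}\vol N(z)=\delta^{-2(n-1)}\frac{|\omega(z)|}{|\omega(0)|}\lesssim\delta^{-2(n-1)}h(0),
\]
which is \eqref{eq.goal}.

Suppose now that $t>0$. Write $N=[\,X\ \ Y\,]$, where the $t$ columns of $X$ have degree $\kappa$ and the columns of $Y$ have degree $\kappa+1$. Say that $N$ is \emph{adapted} to a point $w$ if
\[
N(w)^*N(w)=I\qquad\text{and}\qquad X(w)^*Y'(w)=0 .
\]
An adapted basis exists. Indeed, orthonormalize $N(w)$ by a constant upper triangular transformation, and then replace $Y$ by $Y-(\la-w)X\,X(w)^*Y'(w)$. Both operations are unimodular and do not increase the column degrees.

Let $N$ be adapted to $w$, with $|w|\le1$, and let $y$ be a column of $Y$. We claim that $|y'(w)|\lesssim1/\delta$. If a polynomial matrix $V$ has $i$ columns and they are orthonormal at $w$, then, at that point,
\[
|\wedge^iV|=1,\qquad|(\wedge^iV)'|^2=|\tr V^*V'|^2+|(I-VV^*)V'|_F^2 .
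\]
Apply Corollary \ref{cor.zeros}(a) to $X$ and to $V=[\,X\ \ y\,]$. It bounds by $C/\delta$ both $(I-VV^*)y'$ and $y^*y'=\tr V^*V'-\tr X^*X'$, evaluated at $w$. The remaining component $X^*y'$ is zero at $w$, and the claim follows.

Fix a column $x$ of $X$. By the claim and Lemma \ref{lem.transport}, every basis adapted to $w$ has norm at most $C\delta^{-3}|x(z)|/|x(w)|$ at each point $z$ with $|z-w|=1$. Let $N$ be adapted to $0$, let $|z|=1$, and let $\widetilde N$ be adapted to $z$. Multiplying the two resulting bounds eliminates $x$:
\[
|N(z)|\,|\widetilde N(0)|\lesssim\delta^{-6}.
\]
By \eqref{eq.vol}, $|\widetilde N(0)|^n\ge\vol\widetilde N(0)=|\omega(0)|/|\omega(z)|\gtrsim1/h(0)$. This proves \eqref{eq.goal}.
\end{proof}

\section{The exponent for the robustness of full-Sylvester-rank matrices}\label{sec.delta}

In this section we prove two converses of the inequality $\theta\le\delta$ and compare them with the examples of Lemma \ref{lem.example}. The first converse is the main one.

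\begin{theorem}\label{thm.converse}
Let $M$ have full-Sylvester-rank, with $\|M\|\le1$ and $k'\ge2$. Then
\[
\theta\gtrsim\delta^{\,2-2/n}\rho^{\,m/n+1-1/d}\quad\text{if }t=0,\qquad
\theta\gtrsim\delta^{\,8}\rho^{\,m/n+1-1/d}\quad\text{if }t>0 .
\]
\end{theorem}

\begin{proof}
The condition $k'\ge2$ means that $1/n>1/(md)$. So Theorem \ref{thm.share} and Lemmas \ref{lem.inverse} and \ref{lem.cartan} give
\[
s_{k'}\gtrsim\delta^\alpha\rho^{\,m/n+1-1/d}.
\]
This settles the case $t=0$. For $t>0$ it remains to show that the smallest singular value $\sigma$ of $S_{k'-1}$ satisfies $\sigma\gtrsim\delta^2s_{k'}$.

Put $\eta=\sigma/s_{k'}$. We may assume that $\eta\le1/2$. Take $u$ with $\deg u\le k'-2$, $\|u\|=1$, and $\|Mu\|=\sigma$. Let $x$ and $\widetilde x$ be the orthogonal projections of $u$ and $\la u$ onto $\ker S_{k'}$, the space of null vectors of degree at most $\kappa$. Each projection moves its vector by at most $\eta$. Hence $1/2\le\|x\|\le1$ and $\|\la x-\widetilde x\|\le2\eta$.

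We have $\|wx-\widetilde x\|\ge\|x\|$ for all $w$ in some closed half of the unit circle. The maximum modulus on a half circle is a norm on polynomial vectors, so we can choose such a $w$ with $|x(w)|\gtrsim1$. Then $y=wx-\widetilde x$ is a null vector of degree at most $\kappa$, with $\|y\|\ge1/2$ and $|y(w)|\lesssim\eta$. Lemma \ref{lem.transport}(a) gives $|y(z)|\lesssim\delta^{-2}\eta$ on the whole circle $|z-w|=1$. Thus $1/2\le\|y\|\lesssim\delta^{-2}\eta$, as required.
\end{proof}

The second converse is more elementary. It is weaker for large degrees, but it is optimal for pencils. It rests on the following division lemma.

\begin{lemma}\label{lem.division}
Let $M\in\cR$, $\|M\|\le2$, and $1\le k\le md$. Let $f$ be a scalar polynomial with $\deg f\le k-1$ and $\|f\|=1$. Then every $p\in\CC[\la]^m_{k+d-1}$ can be written as $p=Mv+fg$, with $\deg v\le k-1$, $\deg g\le d$, and $\|v\|+\|g\|\lesssim\rho^{1-k}\|p\|$.
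\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ take $v=0$. For $k>1$, after a rotation we may assume that $f=\la f_1$. Let $v_0=M_0^\dagger p(0)$. By \eqref{eq.pointwise}, both $v_0$ and the polynomial vector $p_1=(p-Mv_0)/\la$ have norm at most $C\|p\|/\rho$. The induction hypothesis gives $p_1=Mv_1+f_1g$, and we take $v=v_0+\la v_1$.
\end{proof}

\begin{theorem}\label{thm.converse2}
If $M$ has full-Sylvester-rank and $\|M\|\le1$, then $\theta\gtrsim\delta\,\rho^{\,k'-1}$.
\end{theorem}

\begin{proof}
First let $k=k'$. Take a functional $\ell$ of norm one such that $x\mapsto\ell(Mx)$ has norm $s_k$. By Lemma \ref{lem.division}, every $f$ with $\deg f\le k-1$ and $\|f\|=1$ satisfies
\[
\rho^{k-1}\lesssim s_k+\max\{|\ell(fg)|:\ g\in\CC[\la]^m_d,\ \|g\|=1\}.
\]
So either $s_k\gtrsim\rho^{k-1}\ge\delta\rho^{k-1}$, or the $k\times(d+1)m$ matrix of the bilinear form $\ell(fg)$ has $\sigma_k\gtrsim\rho^{k-1}$. In the second case, for each column $a$ of $M$ there is $g\in\CC[\la]^m_d$ with $\ell(fg)=-\ell(fa)$ for all $f$, and with $\|g\|\lesssim\rho^{1-k}s_k$. Let these vectors $g$ be the columns of $\Delta$. Then $\ell$ annihilates the range of $S_k(M+\Delta)$, so $\delta\le\|\Delta\|\lesssim\rho^{1-k}s_k$.

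Now let $k=k'-1\ge1$. We use a finite-dimensional form of Ekeland's variational principle. Let $\sigma>0$ be the smallest singular value of $S_k$, attained at a unit vector $x_0$. Choose $(\Delta,x)$, with $\deg\Delta\le d$ and $\deg x\le k-1$, that minimizes
\[
\|(M+\Delta)x\|+\frac{4\sigma}{\delta}\big(\|\Delta\|+\|x-x_0\|\big).
\]
Comparison with $(0,x_0)$ gives $\|\Delta\|+\|x-x_0\|\le\delta/4$. Hence $\rho(M+\Delta)\ge\rho/2$, $\|x\|\ge3/4$, and $p=(M+\Delta)x\ne0$.

Apply Lemma \ref{lem.division} to $M+\Delta$, taking for $f$ the largest entry of $x$, normalized. It gives $p=(M+\Delta)v+Ex$, with $\deg E\le d$ and $\|v\|+\|E\|\le C\rho^{1-k}\|p\|$. As $s\to0^+$,
\[
(M+\Delta-sE)(x-sv)=(1-s)p+O(s^2).
\]
Minimality therefore implies $1\le(4\sigma/\delta)C\rho^{1-k}$. So $\sigma\gtrsim\delta\rho^{k-1}\ge\delta\rho^{k'-1}$.
\end{proof}

Our second main result follows by putting these bounds together.

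\begin{theorem}\label{thm.delta}
For all $m,n,d\ge1$,
\[
\frac mn+1-\frac1d\;\le\;1+\frac{k'-1}{d}\;\le\;e_\delta\;\le\;\min\Big\{k',\ \frac mn+1-\frac1d+\beta\Big\},
\]
where $\beta=2-2/n$ if $n$ divides $md$, and $\beta=8$ otherwise. In particular, the following statements hold.
\begin{itemize}
\item[\rm(a)] If $n=1$, then $e_\delta=m+1-1/d$.
\item[\rm(b)] If $d=1$, then $e_\delta=\lceil m/n\rceil$.
\item[\rm(c)] If $md\le n$, then $e_\delta=1$. If $md>n$, then $\delta/\theta$ is unbounded on the full-Sylvester-rank matrices.
\end{itemize}
\end{theorem}

\begin{proof}
The first inequality is $k'\ge md/n$. Apply Lemma \ref{lem.example} to the indices in Theorem \ref{thm.VD}(c), for which $\nu=k'$. It gives matrices with $\delta$ of order $\veps^d$ and $\theta\lesssim\veps^{d+k'-1}$, which proves the second inequality. For $k'\ge2$ the upper bounds follow from Theorems \ref{thm.converse} and \ref{thm.converse2}, since $\rho\ge\delta$. For $k'=1$ they follow from $\theta=\delta$. Parts (a), (b), and (c) are immediate consequences.
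\end{proof}

In (a) and (b) the lower bound is the true exponent. The following example shows that this is not always so, and therefore that $\beta$ cannot be replaced by $0$, even when $t=0$.

\begin{example}\label{ex.222}
Let $m=n=d=2$. Then $k'=2$, $t=0$, and the lower bound in Theorem \ref{thm.delta} is $3/2$. For $0<\veps\le1$ consider
\[
M(\la)=\begin{bmatrix}\la&\la^2-\veps&0&0\\0&\la&-\veps&\la^2\end{bmatrix}.
\]
For $x=a+\la b$ with $a,b\in\CC^4$,
\[
Mx=\begin{bmatrix}-\veps a_2+(a_1-\veps b_2)\la+(b_1+a_2)\la^2+b_2\la^3\\
-\veps a_3+(a_2-\veps b_3)\la+(b_2+a_4)\la^2+b_4\la^3\end{bmatrix}.
\]
The vector $x=[-\veps\la,\ \veps,\ \la,\ 0]^T$ gives $Mx=[-\veps^2,\ 0]^T$, so $\theta\le\veps^2$.

Suppose now that $(M+\Delta)x=0$, with $\deg x\le1$, $\|x\|=1$, and $\|\Delta\|\le c\,\veps$ for some $c\le1/2$. All the displayed coefficients are then $O(c\veps)$, and hence so are $b_2,b_4,a_1,a_4$. The constant terms give $|(a_2,a_3)|\le c|a|$, so $|a|=O(c\veps)$. It follows that $b_1=O(c\veps)$ and $b_3=O(c)$. This contradicts $\|x\|=1$ if $c$ is small.

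Thus the square matrix $S_2(M+\Delta)$ is nonsingular. By Theorem \ref{thm.VD}, the right minimal indices of $M+\Delta$ are $2,2$, and it has full-Sylvester-rank. So $\delta\ge c\,\veps$, and $e_\delta=k'=2$.
\end{example}

\section{Conclusions}\label{sec.concl}

For complex perturbations and fixed $m,n,d$, we have obtained converses of the two robustness estimates in \cite{VD}, together with examples that limit any improvement of these converses. In the worst case, the Sylvester estimate of the distance to the matrices that are not minimal bases has the order of the $(m+1-1/d)$th power of that distance. Taking larger Sylvester matrices does not improve this exponent. For the full-Sylvester-rank property the exponent is $m/n$ up to an absolute additive constant. The case $md\le n$, in which the estimate was known to be exact, is the only one in which it is always correct up to a constant factor.

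Two questions are left open. We have not found the exact value of $e_\delta$ when $n\ge2$, $d\ge2$, and $md>n$, apart from Example \ref{ex.222}. We have also made no attempt to control how the multiplicative constants depend on the size and the degree.

\begin{thebibliography}{10}

\bibitem{BL}
B.~Beckermann and G.~Labahn.
When are two numerical polynomials relatively prime?
\emph{J. Symbolic Comput.}, 26:677--689, 1998.

\bibitem{BLM}
B.~Beckermann, G.~Labahn, and A.~C. Matos.
On rational functions without Froissart doublets.
arXiv:1605.00506, 2016.

\bibitem{DV2}
F.~M. Dopico and P.~Van Dooren.
Robustness and perturbations of minimal bases II: The case with given row degrees.
arXiv:1712.03816, 2017.

\bibitem{For75}
G.~D. Forney, Jr.
Minimal bases of rational vector spaces, with applications to multivariable linear systems.
\emph{SIAM J. Control}, 13:493--520, 1975.

\bibitem{FHRT}
E.~Fricain, A.~Hartmann, W.~T. Ross, and D.~Timotin.
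An analytic approach to estimating the solutions of B\'ezout's polynomial identity.
arXiv:2310.12734, 2023.

\bibitem{Hor}
L.~H\"ormander.
Generators for some rings of analytic functions.
\emph{Bull. Amer. Math. Soc.}, 73:943--949, 1967.

\bibitem{Treil}
S.~Treil.
Lower bounds in the matrix corona theorem and the codimension one conjecture.
\emph{Geom. Funct. Anal.}, 14:1118--1133, 2004.

\bibitem{TW}
S.~Treil and B.~D. Wick.
The matrix-valued $H^p$ corona problem in the disk and polydisk.
\emph{J. Funct. Anal.}, 226:138--172, 2005.

\bibitem{TP}
A.~Tsiamis and G.~J. Pappas.
Linear systems can be hard to learn.
arXiv:2104.01120, 2021.

\bibitem{VD}
P.~Van Dooren and F.~M. Dopico.
Robustness and perturbations of minimal bases.
arXiv:1612.03793, 2016. Published in \emph{Linear Algebra Appl.}, doi:10.1016/j.laa.2017.05.011. Results are numbered here as in the arXiv version.

\end{thebibliography}

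\end{document}
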